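# On the Query Complexity of Tolerant Halfspace Testing in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many label queries are needed to estimate, within $\epsilon$, the error of the best halfspace for an arbitrary labeling of $\mathbb R^d$ under the Gaussian distribution. This is the estimation form of fully tolerant halfspace testing. Learning a halfspace solves it with $O(d/\epsilon^2)$ labels, and the best dimension-free bound that we know of is exponential in $\mathrm{poly}(1/\epsilon)$. We show that the query complexity is $\min\{d,\epsilon^{-2}\}/\epsilon^2$, up to a factor $\epsilon^{-o(1)}$. The upper bound is attained by non-adaptive queries, and is $\tilde O(\epsilon^{-4})$ in every dimension. The lower bound holds for all adaptive algorithms. It follows from a nearly quadratic lower bound for detecting a spiked tensor from adaptive linear measurements.

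## 1 Introduction

Halfspaces are among the most studied models in learning theory and property testing. Learning one requires a number of labels that grows with the dimension, but deciding whether one fits the labels can be much cheaper (Matulef et al., 2010; Balcan et al., 2012; Kong & Valiant, 2018).

Testing guarantees come in two forms. In *standard testing*, the algorithm only has to accept exact halfspaces. In *tolerant testing* (Parnas et al., 2006), it must compare the best achievable error with two given thresholds, with no assumption on the labels. De et al. (2021) showed that the second task also has dimension-free query complexity under the Gaussian distribution. Their bound leaves the dependence on the accuracy open between quadratic and exponential.

In this paper, we determine this dependence. Our contributions are as follows:

- We give a non-adaptive algorithm that uses $\tilde O(\epsilon^{-4})$ queries in every dimension.
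- We prove that adaptive algorithms need $\min\{d,\epsilon^{-2}\}/\epsilon^{2-o(1)}$ queries. Thus estimation is essentially as hard as learning up to dimension $\epsilon^{-2}$, and becomes no harder beyond it.
- We show that detecting a spike in an $n\times p\times p$ Gaussian tensor takes nearly $p^2$ adaptive measurements, even when $n$ is a small power of $p$ and the spike exceeds the norm of the noise by any constant factor.

Related techniques are discussed in Section 4.5, and the standard results that we use are stated in Appendix D.

## 2 Problem Setup

We write $\gamma_k$ for the standard Gaussian distribution on $\mathbb R^k$, $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\hat\xi=\xi/|\xi|$. The notation $\tilde O$ hides polylogarithmic factors. Throughout, $\epsilon\in(0,\frac1{10})$ and $d_\epsilon=\min\{d,\epsilon^{-2}\}$.

| | Upper bound | Lower bound |
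|---|---|---|
| Existing | $\min\{O(d/\epsilon^2),\,2^{\mathrm{poly}(1/\epsilon)}\}$ | $\Omega(1/\epsilon^2)$ |
| This paper | $\tilde O(d_\epsilon/\epsilon^2)$, non-adaptive | $d_\epsilon/\epsilon^{2-o(1)}$, adaptive |

*Table 1: Queries needed to estimate the error of the best halfspace.*

### 2.1 Halfspace Setting

A halfspace is a function $h(z)=\mathrm{sgn}(\theta+\langle u,z\rangle)$, where $\mathrm{sgn}(0)=1$. For measurable $f:\mathbb R^d\to[-1,1]$, define
$$\mathrm{val}(f)=\sup_h\ \mathbb E_{Z\sim\gamma_d}[f(Z)h(Z)].$$
If $f$ is Boolean, the best halfspace has error $(1-\mathrm{val}(f))/2$.

Let $Q(d,\epsilon)$ be the least number of queries with which a randomized adaptive algorithm estimates $\mathrm{val}(f)$ within $\epsilon$, with probability at least $\frac23$, for every Boolean $f$. Such an estimator is a tolerant tester for any two error thresholds more than $\epsilon$ apart. Our lower bound uses two fixed thresholds, so it also applies to testers.

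**Existing bounds.** Uniform convergence gives $Q=O(d/\epsilon^2)$, and estimating the bias of a coin gives $Q=\Omega(1/\epsilon^2)$. De et al. (2021, Thm. 1.6) tolerantly test any class of functions of $k$ orthonormal linear forms with surface area at most $s$, using $k^{\mathrm{poly}(s/\epsilon)}$ queries. For halfspaces this gives $2^{\mathrm{poly}(1/\epsilon)}$. Recent work applies their theorem to further classes (Nadimpalli, 2026) and studies halfspace testing with relative error (Chen et al., 2026).

### 2.2 Spiked Tensor Setting

Let $\mathrm{Sym}_p$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product, and let $G_1,\dots,G_n$ be independent standard Gaussian elements of it. Fix $\kappa>0$ and put $s=\kappa/\sqrt p$. For a unit vector $a\in\mathbb R^n$, consider
$$\mathbb P_0:\ T_i=G_i,\qquad\qquad \mathbb P_a:\ T_i=G_i+\tfrac s2a_i\,bb^\top,$$
where $b\sim\gamma_p$ is independent of $G$. In round $t$, the algorithm chooses $E_t\in\mathrm{Sym}_p$ and observes the vector $(\langle T_i,E_t\rangle)_{i\le n}$ plus fresh $\gamma_n$ noise. Its *energy* is $\sum_t|E_t|^2$.

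**Existing bounds.** For a single matrix, adaptivity helps greatly. Testing for an eigenvalue below $-\epsilon$ times the Frobenius norm takes about $\epsilon^{-4}$ non-adaptive bilinear queries, but only $\tilde O(\epsilon^{-2})$ adaptive ones (Needell et al., 2022). Adaptive lower bounds for spiked matrices appear in (Simchowitz et al., 2018; Kacham & Woodruff, 2023). The spiked tensor model is due to Richard and Montanari (2014).

## 3 Main Results

### 3.1 Upper Bound

The algorithm has parameters $m$ and $N$. Let $J=\lceil\log_2m\rceil$.

1. Draw independent $d\times m$ standard Gaussian matrices $W_1,\dots,W_J$.
2. Repeat $N$ times: draw $\xi=(\xi_1,\dots,\xi_J)\sim\gamma_{Jm}$ and $\zeta\sim\gamma_d$, and query $f$ at
$$z=\sum_{j=1}^J2^{-j/2}W_j\hat\xi_j+2^{-J/2}\zeta.\tag{1}$$
3. Output the largest empirical average of $f(z)h(\xi)$ over halfspaces $h$ on $\mathbb R^{Jm}$.

**Theorem 1** (Upper Bound). *For suitable $m=\tilde O(\epsilon^{-2})$ and $N=O(Jm/\epsilon^2)$, both independent of $d$, the output is within $\epsilon$ of $\mathrm{val}(f)$ with probability at least $\frac23$. Consequently, $Q(d,\epsilon)=\tilde O(d_\epsilon/\epsilon^2)$.*

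### 3.2 Lower Bounds

**Theorem 2** (Lower Bound – Halfspaces). *For every $\eta>0$ there is $c_\eta>0$ such that, for all $d$ and $\epsilon$,*
$$Q(d,\epsilon)\ge c_\eta\,\epsilon^{\eta}\,d_\epsilon/\epsilon^2.$$

In particular, $Q(d,\epsilon)=\epsilon^{-4+o(1)}$ whenever $d\ge\epsilon^{-2}$. The main ingredient is the following.

**Theorem 3** (Lower Bound – Spiked Tensors). *Fix $\eta\in(0,\frac1{10})$ and $\kappa,C_1>0$. There is $\delta_0>0$, depending only on $\kappa$, such that the following holds for all large $p$ and $n=\lceil p^\eta\rceil$. Suppose that an algorithm always uses at most $p^{C_1}$ rounds and energy at most $p^{2-4\eta}$. If an event $\mathcal A$ determined by its history has $\mathbb P_0[\mathcal A]\ge\frac34$, then $\mathbb P_a[\mathcal A]\ge\delta_0$ for some $a\in\{\pm n^{-1/2}\}^n$.*

## 4 Mathematical Analysis and Proofs

### 4.1 Preliminaries

**Hermite tensors.** Let $H_k(z)$ be the $k$-th Wick power of $z$, and $\mathrm{He}_k$ the monic Hermite polynomial (Janson, 1997). For a symmetric $k$-tensor $T$, write $T(u)=\langle T,u^{\otimes k}\rangle$. Different degrees are orthogonal, and $\mathbb E|\langle T,H_k(Z)\rangle|^2=k!\,|T|^2$. For $|u|\le1$, let $S_u$ be standard normal and jointly Gaussian with $Z$, with $\mathbb E[ZS_u]=u$. Then
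$$\mathbb E[\langle T,H_k(Z)\rangle\mid S_u]=T(u)\,\mathrm{He}_k(S_u).\tag{2}$$

**Averaging over a basis.** Let $W$ be a $d\times m$ standard Gaussian matrix and $O$ an independent Haar orthogonal matrix. The columns of $WO$ are i.i.d. $\gamma_d$. Given $W$, each has the law of $W\hat\xi$, where $\xi\sim\gamma_m$. Hence an average over $\hat\xi$ is the conditional expectation, given $W$, of an empirical average over $m$ independent Gaussian points. This is Hoeffding's (1963) device for U-statistics.

**Dyadic decompositions.** Let $N=2^r$. Call an interval $[i2^l,(i+1)2^l]\subseteq[0,N]$, with integers $i,l\ge0$, dyadic. For a path $X$ in a Hilbert space, put
$$\mathcal V(X)=|X(0)|^2+\sum_{[i,j]\text{ dyadic}}|X(j)-X(i)|^2+\int_0^N|X(t)-X(\lfloor t\rfloor)|^2dt.$$
The following is the classical Rademacher–Menshov argument.

**Lemma 1.** *(i) If nonnegative quadratic forms $q_1,\dots,q_N$ satisfy $\sum_tq_t(x)\le|x|^2$, then both $\sum_tq_t(X(t))$ and $\int_0^Nq_{\lceil t\rceil}(X(t))\,dt$ are at most $(r+3)\mathcal V(X)$.*

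*(ii) If $X$ is a martingale, then $\mathbb E\mathcal V(X)\le(r+3)\,\mathbb E|X(N)|^2$.*

*Proof.* Each $X(t)$ is the sum of $X(0)$, at most $r+1$ dyadic increments, and $X(t)-X(\lfloor t\rfloor)$. Applying Cauchy–Schwarz and summing over $t$ gives (i). For (ii), orthogonality of increments shows that the first term, each dyadic length, and the integral contribute at most $\mathbb E|X(N)|^2$ each. ∎

Part (i) is deterministic, so the forms may depend on the whole path.

### 4.2 Upper Bound – Proof of Theorem 1

The following lemma is proved in Appendix B. Its constants are absolute.

**Lemma 2** (Replacing One Block). *Let $X$ be a random vector, $\xi\sim\gamma_m$, $Z\sim\gamma_d$, and $W$ a $d\times m$ standard Gaussian matrix, all independent. If $F$ takes values in $[-1,1]$, then*
$$\mathbb E_W\sup_h\mathbb E\big[F(X,W\hat\xi+Z)\,h(X,\xi,Z)\,\big|\,W\big]\le\sup_h\mathbb E\big[F(X,\sqrt2Z)\,h(X,Z)\big]+\tilde O(m^{-1/2}),$$
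*where both suprema are over halfspaces.*

Let $V=\sup_h\mathbb E[f(z)h(\xi)\mid W_1,\dots,W_J]$, with $z$ as in (1).

**$V$ is not too large.** For $0\le j\le J$, define
$$V_j=\sup_h\mathbb E\Big[f\Big(\sum_{i\le j}2^{-i/2}W_i\hat\xi_i+2^{-j/2}Z\Big)h(\xi_1,\dots,\xi_j,Z)\,\Big|\,W_1,\dots,W_j\Big].$$
Then $V_0=\mathrm{val}(f)$ and $V\le V_J$. Condition on $W_1,\dots,W_{j-1}$ and apply Lemma 2 with $X=(\xi_1,\dots,\xi_{j-1})$. This gives $\mathbb EV_j\le\mathbb EV_{j-1}+\tilde O(m^{-1/2})$, and hence $\mathbb EV\le\mathrm{val}(f)+\tilde O(m^{-1/2})$.

**$V$ is not too small.** Take $h^*=\mathrm{sgn}(\theta+\langle u,\cdot\rangle)$ with $|u|=1$ and correlation at least $\mathrm{val}(f)-1/m$. Averaging over an independent basis in each block shows that $\mathbb E[f(z)h^*(z)\mid W_1,\dots,W_J]$ has mean $\mathbb E_{\gamma_d}[fh^*]$ and variance at most $1/m$.

Now consider the halfspace $\tilde h(\xi)=\mathrm{sgn}(\theta+\sum_j2^{-j/2}\langle u,W_j\xi_j\rangle/\sqrt m)$. The arguments of the two signs differ by
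$$\sum_j2^{-j/2}\langle u,W_j\hat\xi_j\rangle\big(1-|\xi_j|/\sqrt m\big)+2^{-J/2}\langle u,\zeta\rangle,$$
which is $\tilde O(m^{-1/2})$ with probability at least $1-1/m$. Since $\langle u,z\rangle$ is standard normal, $\mathbb P[\tilde h(\xi)\ne h^*(z)]=\tilde O(m^{-1/2})$. Thus $\mathbb E(\mathrm{val}(f)-V)_+=\tilde O(m^{-1/2})$.

Together, these bounds give $\mathbb E|V-\mathrm{val}(f)|=\tilde O(m^{-1/2})$. Given the matrices, the $N$ examples are i.i.d. By Lemma 5(a), the output differs from $V$ by $O(\sqrt{Jm/N})$ in expectation. Markov's inequality completes the proof. ∎

### 4.3 Lower Bound – Proof of Theorem 2

**Random labels.** We construct almost everywhere continuous functions $f$ with values in $[-1,1]$, and let a query at $z$ return an independent sign with mean $f(z)$.

To obtain Boolean instances, partition $\mathbb R^d$ into cubes and give each cube one independent sign, whose mean is the value of $f$ at its center. As the cubes shrink, the correlation with any fixed halfspace converges in probability to that of $f$. Halfspaces are totally bounded in $L^1(\gamma_d)$, so $\mathrm{val}$ also converges in probability. One mesh therefore serves any finite family of priors on $f$. Boolean queries are simulated by random-label queries, with answers stored for repeated cubes.

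The constants $f=0$ and $f=3\epsilon$ give $Q=\Omega(\epsilon^{-2})$. We may therefore assume that $d_\epsilon\ge\epsilon^{-\eta}$, that $\eta<\frac1{10}$, and that $\epsilon$ is small.

**The instances.** Let $p=\lfloor d_\epsilon^{1/(1+2\eta)}/2\rfloor$ and $n=\lceil p^\eta\rceil$. Then $n+p\le d$ and $1/\epsilon=p^{O(1)}$. Let $x\in\mathbb R^n$ and $y\in\mathbb R^p$ be disjoint groups of coordinates of $z$. For a constant $D$ chosen below, define
$$q_T(z)=\frac1D\sum_ix_i\langle T_i,yy^\top-I\rangle,\qquad \|T\|_*=\max_{|v|=|v'|=1}\Big|\sum_iv_i\,v'^\top T_iv'\Big|.$$
The function $q_T$ is a Hermite polynomial of pure degree three. By (2), its largest correlation with a halfspace is $c_*\|T\|_*/D$, where
$$c_*=\max_\theta\big|\mathbb E_{S\sim\gamma_1}[\mathrm{He}_3(S)\,\mathrm{sgn}(\theta+S)]\big|\cdot\max_{0\le r\le1}r(1-r^2)>0.$$

A union bound over nets of the two spheres gives an absolute constant $C_0$ such that $\|G\|_*\le C_0\sqrt p$ with probability $1-o(1)$. Set $\kappa=12C_0$ and $D=c_*C_0\sqrt p/(4\epsilon)$. With probability $1-o(1)$ we have $|b|^2\ge p/2$. The largest correlation is then at most $4\epsilon$ under $\mathbb P_0$, and at least $8\epsilon$ under each $\mathbb P_a$.

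Let $\mathcal T=\{|x|^2\le2n,\ |y|^2\le2p\}$, let $\mathrm{clip}$ denote projection onto $[-1,1]$, and put
$$f_T(z)=\mathbb E_{\zeta\sim\gamma_1}\,\mathrm{clip}\big(q_T(z)\mathbf 1_{\mathcal T}(z)+\zeta/\log p\big).$$
With probability $1-o(1)$, we have $|T|=O(p\sqrt n)$, and so $\|q_T\|_{L^2}=O(\epsilon\sqrt{np})=O(p^{-\eta/2})$. Also, $\mathcal T^c$ has measure $e^{-\Omega(n)}$. Lemma 5(d) and the Gaussian tail bound show that $\|f_T-q_T\|_{L^1}$ decays faster than every power of $p$. Hence, with probability $1-o(1)$,
$$\mathrm{val}(f_T)\le4.5\epsilon\ \text{ under }\mathbb P_0,\qquad \mathrm{val}(f_T)\ge7.5\epsilon\ \text{ under }\mathbb P_a.\tag{3}$$

**Simulation.** A query outside $\mathcal T$, or with $x=0$, is a fair coin. For any other query, use the measurement
$$E=\frac{|x|\log p}{D}(yy^\top-I).$$
The inner product of the answer with $\hat x$ is $q_T(z)\log p+\zeta$, from which the label can be drawn exactly. Each query uses energy $O(np\epsilon^2\log^2p)$.

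Given an estimator, take the median of a constant number of runs so that its failure probability is at most $\min\{\delta_0/4,1/8\}$. Let $\mathcal A$ be the event that the result is at most $6\epsilon$. By (3), $\mathbb P_0[\mathcal A]\ge\frac34$ and $\mathbb P_a[\mathcal A]<\delta_0$ for every $a\in\{\pm n^{-1/2}\}^n$. Theorem 3 now forces
$$Q(d,\epsilon)=\Omega\Big(\frac{p^{1-5\eta}}{\epsilon^2\log^2p}\Big)=\Omega\big(d_\epsilon^{1-8\eta}/\epsilon^2\big)=\Omega\big(\epsilon^{16\eta}d_\epsilon/\epsilon^2\big).$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### 4.4 Lower Bound – Proof of Theorem 3

Put $w=p^{1-2\eta}$. Pad with zero measurements so that the number of rounds $N$ is a power of two. Here and in Appendix C, constants and powers of $\log p$ may depend on $(\eta,\kappa,C_1)$.

**Orthogonalization.** Apply Gram–Schmidt to the vectors $(E_t,e_t)\in\mathrm{Sym}_p\oplus\mathbb R^N$, whose second components represent the measurement noise. Let $M_t$ be the first component of the $t$-th resulting vector. It is known before the $t$-th answer. If $K$ is the Gram matrix of the $E_t$, then
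$$\sum_t\langle M_t,X\rangle^2\le|X|^2\ \text{ for all }X,\qquad \sum_t|M_t|^2=\mathrm{tr}\big(K(I+K)^{-1}\big)\le w^2.\tag{4}$$
In particular, $|M_t|\le1$. For a unit vector $y$ and any matrix $X$, we also have
$$\sum_t|XM_ty|^2\le|X|^2,\qquad \sum_t|M_ty|^2\le p.\tag{5}$$

The correspondingly transformed answers are i.i.d. $\gamma_n$ under $\mathbb P_0$. Under $\mathbb P_a$, given $b$, the $t$-th answer is shifted by $\frac s2(b^\top M_tb)a$. By adding independent Brownian bridges, we regard the answers as the increments of a path $\beta$ on $[0,N]$, which is a standard Brownian motion under $\mathbb P_0$. Let $\mathcal F_t$ be generated by this path up to time $t$ and by the algorithm's random seed. Write $M_t=M_{\lceil t\rceil}$ and define
$$B(t)=\langle a,\beta(t)\rangle,\qquad Y(t)=\int_0^tM_r\,dB(r),\qquad L(t)=\int_0^tM_r^2\,dr.$$

The next lemma is proved in Appendix C. It is the only place where we use that the algorithm does not know $a$.

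**Lemma 3** (Positive Definiteness). *Under $\mathbb P_0$, draw $a$ uniformly from $\{\pm n^{-1/2}\}^n$, independently of the history. For some deterministic $A_0=\tilde O(1)$ with $A_0\ge1$, with probability $1-o(1)$,*
$$I-sY(t)+s^2L(t)\succeq I/A_0\quad\text{for all }t\le N.$$

**An approximate posterior.** All expectations below are under $\mathbb P_0$. Let $A=3A_0$, and solve
$$d\Sigma_t=s\,\Sigma_tM_t\Sigma_t\,dB(t),\qquad\Sigma_0=I,$$
stopped at $\tau=N\wedge\inf\{t:\|\Sigma_t\|\ge A\}$. For $t\le\tau$, Itô's formula gives
$$d\log\det\Sigma_t=s\,\mathrm{tr}(M_t\Sigma_t)\,dB(t)-\tfrac{s^2}2\mathrm{tr}\big((M_t\Sigma_t)^2\big)dt,\tag{6}$$
$$\Sigma_t^{-1}=I-sY(t)+s^2L(t)+s^2\int_0^tM_r(\Sigma_r-I)M_r\,dr.\tag{7}$$
The coefficients in (6) are bounded, so $\Sigma_t$ stays positive definite. By (4), $\mathbb E|\Sigma_\tau-I|^2\le s^2A^4w^2$.

For a unit vector $y$, Cauchy–Schwarz, (5) and Lemma 1(i) give
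$$\Big|\int_0^t(M_ry)^\top(\Sigma_r-I)M_ry\,dr\Big|\le\tilde O\Big(\sqrt{p\,\mathcal V(\Sigma-I)}\Big).$$
By Lemma 1(ii), the largest norm of the last term in (7) has expectation $\tilde O(s^3\sqrt p\,w)=\tilde O(p^{-2\eta})$. With Lemma 3, this shows that $\|\Sigma_\tau\|\le2A_0$, and hence $\tau=N$, with probability $1-o(1)$. We can therefore fix $a$ such that
$$\mathbb P_0[\mathcal A\cap\{\tau=N\}]\ge\tfrac12.\tag{8}$$

**Bounding the divergence.** On $\mathcal F_\tau$, the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ is
$$\Lambda=\mathbb E_b\exp\Big(\frac s2b^\top Y(\tau)b-\frac{s^2}8\int_0^\tau(b^\top M_tb)^2dt\Big).$$
Change the law of $b$ to $N(0,\Sigma_\tau)$ and apply Jensen's inequality:
$$\log\Lambda\ge\frac s2\langle Y(\tau),\Sigma_\tau\rangle-\frac12\big(\mathrm{tr}\,\Sigma_\tau-p-\log\det\Sigma_\tau\big)-\frac{s^2}8\int_0^\tau\Big(\langle M_t,\Sigma_\tau\rangle^2+2\,\mathrm{tr}\big((M_t\Sigma_\tau)^2\big)\Big)dt.$$

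Let $\mathcal Q=\mathbb E\int_0^\tau\mathrm{tr}((M_t\Sigma_t)^2)\,dt$ and $U_t=\Sigma_tM_t\Sigma_t\mathbf 1\{t<\tau\}$. The first term has expectation $s^2\mathcal Q/2$. By (6), the second has expectation $-s^2\mathcal Q/4$. Since $\Sigma$ is a martingale,
$$\mathbb E\int_0^\tau\mathrm{tr}\big((M_t\Sigma_\tau)^2\big)dt=\mathcal Q+s^2\mathcal C,\qquad \mathcal C=\mathbb E\iint_{t<r}\mathrm{tr}(M_tU_rM_tU_r)\,dr\,dt.$$
The terms in $\mathcal Q$ cancel. Using (4) for the remaining term, we obtain
$$\mathbb E[-\log\Lambda]\le\frac{s^2}8\big(p+s^2A^4w^2\big)+\frac{s^4}4\mathcal C.\tag{9}$$

**Bounding $\mathcal C$.** Pairs $(t,r)$ in the same unit interval contribute at most $A^4w^2$. For almost every other pair, there is a unique dyadic interval whose left half $\mathcal I$ contains $t$ and whose right half $\mathcal I'$ contains $r$. Let $t_0$ be its midpoint, and write $e(\mathcal I)=\int_{\mathcal I}|M_t|^2dt$. Define two operators on matrices:
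$$\mathcal M(X)=\int_{\mathcal I}M_tXM_t\,dt,\qquad \mathcal U(X)=\mathbb E\Big[\int_{\mathcal I'}\langle U_r,X\rangle U_r\,dr\,\Big|\,\mathcal F_{t_0}\Big].$$
This interval contributes $\mathbb E\,\mathrm{tr}(\mathcal M\mathcal U)$ to $\mathcal C$. We have
$$|\mathcal M|^2=\iint_{\mathcal I^2}\langle M_t,M_{t'}\rangle^2\,dt\,dt'\le e(\mathcal I),\qquad \mathrm{tr}\,\mathcal U\le A^4\,\mathbb E[e(\mathcal I')\mid\mathcal F_{t_0}].$$

We claim that $\|\mathcal U\|=\tilde O(1)$. Fix $X$ with $|X|=1$, and note that $|\langle U_r,X\rangle|\le|\langle M_r,\Sigma_rX\Sigma_r\rangle|$. On $\mathcal I'$,
$$\mathcal V(\Sigma X\Sigma)\le2A^2\big(\mathcal V(\Sigma X)+\mathcal V(X\Sigma)\big),$$
and both $\Sigma X$ and $X\Sigma$ are martingales with Frobenius norm at most $A$. The claim follows from Lemma 1, applied on $\mathcal I'$ conditionally on $\mathcal F_{t_0}$.

As $\mathcal U$ is positive semidefinite, $|\mathcal U|^2\le\|\mathcal U\|\,\mathrm{tr}\,\mathcal U$. The contribution is therefore at most $\tilde O(1)\,\mathbb E[e(\mathcal I)+e(\mathcal I')]$. Summing over dyadic intervals gives $\mathcal C\le\tilde O(w^2)$.

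**Change of measure.** Since $s^4w^2=\kappa^4p^{-4\eta}$, (9) bounds the KL divergence of $\mathbb P_0$ from $\mathbb P_a$ on $\mathcal F_\tau$ by $\kappa^2/8+1$ for large $p$. The event in (8) belongs to $\mathcal F_\tau$, so data processing yields
$$\tfrac12\log\frac1{\mathbb P_a[\mathcal A]}-\log2\le\frac{\kappa^2}8+1.$$
This proves the theorem. ∎

### 4.5 Comparison of Proof Techniques

- Random restrictions are known to preserve the values of dense constraint satisfaction problems (Alon et al., 2003) and the large eigenvalues of matrices (Swartworth & Woodruff, 2023). Lemma 4 below is a statement of this kind for smooth functions. De et al. (2021) instead project implicitly onto a span of gradients. The multiple scales in (1) let us handle the discontinuity of a halfspace at only a logarithmic cost.
- The last step of Section 4.4 compares a base instance with an additive perturbation of it, using data processing at a stopping time. This follows Kaufmann et al. (2016, Lemma 1) and Cai and Scarlett (2021, Lemma 1). With a fixed spike, that argument gives only about $\epsilon^{-2}$ queries. The further factor of nearly $p$ comes from averaging over $b$ and from the cancellation leading to (9).
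- The process $\Sigma$ is a Gaussian approximation to the posterior, in the spirit of assumed density filtering (Opper, 1998). The matrix in Lemma 3 is an analogue of the Bethe Hessian (Saade et al., 2014). Informally, an algorithm that knew $a$ could make it nearly singular by power iteration on $\sum_ia_iT_i$, and the lemma shows that this cannot be done for most $a$ at once.

## 5 Conclusion

We have determined the query complexity of estimating the best halfspace's error in Gaussian space, for every dimension, up to a factor $\epsilon^{-o(1)}$. Adaptivity saves at most that factor.

Our results concern queries, and we do not claim that the final optimization runs in polynomial time. The hard instances have optimal error close to $\frac12$. It remains open to reduce the gap to logarithmic factors, and to find the complexity as a function of the optimal error.

## Appendix A: Replacing One Block for Smooth Functions

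In Appendices A and B, we assume that $m$ exceeds an absolute constant. Put $B_0=\sqrt{2\log(2m^2)}$ and $B=5B_0$.

**Lemma 4** (Smooth Functions). *Let $\iota$ be a random index, let $\phi_\iota:\mathbb R^d\to\mathbb C$ satisfy $|\phi_\iota|\le1$, and let $g_\iota(z)=\mathbb E\phi_\iota(z+Z/B)$. For a $d\times m$ matrix $W$, define*
$$\Delta(W)=\sup_{|v|=1}\ \inf_{|u|\le1}\ \mathbb E_\iota\sup_{|\psi|\le1}\Big|\mathbb E_\xi\big[g_\iota(W\hat\xi)\psi(\langle v,\xi\rangle)\big]-\mathbb E\big[g_\iota(Z)\psi(S_u)\big]\Big|,$$
*where $\psi$ ranges over complex functions on $\mathbb R$. Then $\Delta$ is $(B/\sqrt m)$-Lipschitz, and $\mathbb E\Delta(W)=\tilde O(m^{-1/2})$ for standard Gaussian $W$.*

*Proof.* Each $g_\iota$ is $B$-Lipschitz, and $\mathbb E|(W-W')\hat\xi|\le|W-W'|/\sqrt m$. This gives the first claim.

Each $g_\iota$ is the image of a function bounded by one under the Gaussian noise operator with correlation $(1+B^{-2})^{-1/2}$. Its Hermite tail above some degree $K=O(\log^2m)$ therefore has norm at most $1/m$. Since $W\hat\xi\sim\gamma_d$, removing this tail changes $\mathbb E\Delta$ by at most $2/m$. Suppressing $\iota$, we may thus assume
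$$g=\sum_{k\le K}\langle T_k,H_k\rangle/\sqrt{k!},\qquad\sum_k|T_k|^2\le1.$$

**Step 1: Passing to tensors.** Extend $W$ by infinitely many independent columns. For $n\ge m$, define symmetric tensors on $\mathbb R^n$ by
$$(T_k^{(n)})_{j_1\dots j_k}=n^{-k/2}\sum_{i_1,\dots,i_k}(T_k)_{i_1\dots i_k}:\!W_{i_1j_1}\cdots W_{i_kj_k}\!:,$$
where the colons denote the Wick product. For every symmetric tensor $R$, the Wick isometry gives
$$\mathbb E|\langle T_k^{(n)},R\rangle|^2=k!\,n^{-k}|T_k|^2|R|^2.\tag{10}$$
Summing over an orthonormal basis gives $\mathbb E|T_k^{(n)}|^2=|T_k|^2\prod_{i<k}(1+i/n)\le2|T_k|^2$.

Let $\tilde g(\xi)=\sum_k\langle T_k^{(m)},H_k(\xi)\rangle/\sqrt{k!}$. Since $\langle T_k,H_k(W\hat\xi)\rangle=m^{k/2}T_k^{(m)}(\hat\xi)$, (10) gives
$$\mathbb E|g(W\hat\xi)-\tilde g(\xi)|^2=\sum_k|T_k|^2\,\mathbb E\big|\hat\xi^{\otimes k}-m^{-k/2}H_k(\xi)\big|^2.$$
The last expectation equals
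$$1+\prod_{i<k}(1+i/m)-2m^{-k/2}\,\mathbb E\,\mathrm{He}_k(|\xi|).$$
The coefficient of $x^{k-2j}$ in $\mathrm{He}_k$ has modulus at most $(k^2/2)^j/j!$, and $\mathbb E|\xi|^l=m^{l/2}(1+O(K^2/m))$ for $l\le K$. So this expression is $O(K^2/m)$, and we may replace $g(W\hat\xi)$ by $\tilde g(\xi)$ at a cost of $O(K/\sqrt m)$.

Let $\Psi_n(v)=(T_k^{(n)}(v))_{\iota,k}$ and $\Psi_\infty(u)=(T_k(u))_{\iota,k}$, viewed in the Hilbert space with squared norm $\mathbb E_\iota\sum_k|\cdot|^2$. Define
$$\delta(n,n')=\sup_{|v|\le1}\inf_{|u|\le1}|\Psi_n(v)-\Psi_{n'}(u)|.$$
By (2) and Cauchy–Schwarz, it remains to show that $\mathbb E\delta(m,\infty)=\tilde O(m^{-1/2})$.

**Step 2: A small increase in dimension.** Let $n'=\lfloor(1+1/K)n\rfloor$. Then $\Psi_n(v)=\Psi_{n'}(\bar v)$, where $\bar v$ is $\sqrt{n'/n}\,v$ padded with zeros.

Define the positive semidefinite matrix $\Gamma$ by $x^\top\Gamma x=\mathbb E_\iota\sum_{k\ge1}|T_k^{(n')}\cdot x|^2$, where the dot contracts one index. Then $\mathbb E\,\mathrm{tr}\,\Gamma\le2$, and the law of $\Gamma$ is invariant under orthogonal conjugation. Since $|\bar v|^K\le2$, changing one tensor argument at a time gives
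$$|\Psi_{n'}(\bar v)-\Psi_{n'}(u)|\le2K\,|\Gamma^{1/2}(\bar v-u)|.$$
Let $P$ project onto the first $n$ coordinates, and put $\Xi=(n'/n)P-I$. By the minimax theorem,
$$\delta(n,n')\le2K\sup_y\Big(\sqrt{n'/n}\,|Py|-|y|\Big)\le K\sup_{y\neq0}\frac{|y^\top\Xi y|}{|y|},$$
where $y$ ranges over the image of the unit ball under $\Gamma^{1/2}$.

Order the eigenvectors of $\Gamma$ by decreasing eigenvalue, and let $y_j$ be the component of $y$ on those numbered $2^j,\dots,2^{j+1}-1$. Then $|y_j|^2\le2^{-j}\mathrm{tr}\,\Gamma$. Let $\Xi_j$ be the compression of $\Xi$ to the span of the eigenvectors numbered below $2^{j+1}$. We have
$$|y^\top\Xi y|=\Big|\sum_jy_j^\top\Xi\Big(y_j+2\sum_{i<j}y_i\Big)\Big|\le2|y|\sum_j|y_j|\,\|\Xi_j\|.$$
The eigenbasis can be taken Haar distributed and independent of the eigenvalues. Lemma 5(c) then gives $\mathbb E\delta(n,n')=O(K\log n/\sqrt n)$.

**Step 3: Summation.** Iterate Step 2 starting from $n=m$. The errors sum to $O(K^2\log m/\sqrt m)$.

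Let $W_{\le n}$ consist of the first $n$ columns of $W$. As $n\to\infty$ with $d$ fixed, $\|W_{\le n}\|/\sqrt n\to1$ almost surely. Moreover, $\Psi_n(v)-\Psi_\infty(W_{\le n}v/\sqrt n)\to0$ uniformly on the unit ball, because each Wick correction carries a factor $1/n$. Thus $\delta(n,\infty)\to0$, and the triangle inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Directions carrying high frequencies.** For $y\in\mathbb R^d$, put
$$\hat F_{x,z}(y)=\mathbb E\big[F(x,z+Z)e^{i\langle y,Z\rangle}\big].$$
Suppose that $l$ points $y$ are pairwise at least $B_0$ apart and all satisfy $|\hat F_{x,z}(y)|>1/m$. Their characters have pairwise inner products at most $1/(2m^2)$ in $L^2(\gamma_d)$. Cauchy–Schwarz gives $l^2/m^2\le l+l^2/(2m^2)$, so $l\le2m^2$.

Choose a maximal such set greedily among rational points, and take a line through the origin and each chosen point. After padding, this gives a measurable list $\mathcal L(x,z)$ of $2m^2$ lines such that
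$$|\hat F_{x,z}(y)|\le1/m\quad\text{whenever }\mathrm{dist}(y,\mathcal L(x,z))>B_0.\tag{11}$$

**Step 2: A list independent of $W$.** Let $\mathcal L^*$ be the union of the lists of $2m^5$ independent copies of $(X,Z)$. For a unit vector $u$, let $r(u)=\mathrm{dist}(u,\mathcal L^*)$. Call $(x,z)$ *exceptional for $u$* if $\mathrm{dist}(u,\mathcal L(x,z))<r(u)/3$. Let
$$\pi(W)=\sup_u\ \mathbb P_{X,\xi}\big[(X,W\hat\xi)\text{ is exceptional for }u\big].$$

We claim that $\mathbb E\pi(W)\le2/m$. By averaging over a basis, it suffices to bound the expected largest fraction of exceptional points among $m$ independent copies of $(X,Z)$.

The sine of the angle is a metric on lines. Suppose that copies $i\ne j$ are both exceptional for the same $u$. Then some line in list $i$ is less than $2r(u)/3$ from list $j$, and more than $2r(u)/3$ from $\mathcal L^*$. For a given pair $i,j$ and a given line of list $i$, exchangeability shows that list $j$ is strictly closer than $\mathcal L^*$ with probability at most $1/(2m^5)$. By a union bound, with probability at least $1-1/m$, no $u$ has two exceptional copies. This proves the claim.

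Fix a realization of $\mathcal L^*$ with $\mathbb E_W\pi(W)\le2/m$. Averaging over $W$ shows that, for every $u$, the pair $(X,Z)$ is exceptional with probability at most $2/m$.

Let $\mathcal N$ be the set of unit vectors on the lines of $\mathcal L^*$. It has at most $8m^7$ elements. We may assume that $|W^\top u_0|\le2\sqrt m$ for all $u_0\in\mathcal N$, since this fails with probability $e^{-\Omega(m)}$.

**Step 3: Recentering.** Consider a halfspace $\mathrm{sgn}(\theta(X)+\langle v,\xi\rangle+\langle u,Z\rangle)$ with $\theta$ affine. The case $u=v=0$ is a limit of the others. If $|u|<|v|/m$, enlarging $u$ to that norm changes the label with probability $O(1/m)$. After rescaling, we may thus assume that $|u|=1$ and $|v|\le m$.

Choose $u_0\in\mathcal N$ with $|u-u_0|\le\sqrt2\,r(u)$, and put $v'=v-W^\top u_0/\sqrt m$. Let $(Z',S)$ be a copy of $(Z,S_{u_1})$ independent of $(X,Z)$, where $u_1$ is chosen in Step 5. Define
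$$t_1=\langle u_0,W\hat\xi\rangle+\langle v',\xi\rangle+\langle u,Z\rangle,\qquad t_2=\langle u_0,Z'\rangle+|v'|S+\langle u,Z\rangle.$$

The original linear form differs from $t_1$ by $\langle W^\top u_0,\hat\xi\rangle(|\xi|/\sqrt m-1)$. This difference is independent of $Z$ and has mean absolute value $O(m^{-1/2})$. Since $\langle u,Z\rangle$ has density at most one, the original correlation is within $O(m^{-1/2})$ of
$$c_1=\mathbb E\big[F(X,W\hat\xi+Z)\,\mathrm{sgn}(\theta(X)+t_1)\big].$$

On the other hand, $t_2$ is a linear function of $Z'+Z$ plus an independent Gaussian variable. Conditioning on that variable shows that
$$c_2=\mathbb E\big[F(X,Z'+Z)\,\mathrm{sgn}(\theta(X)+t_2)\big]$$
is at most the supremum on the right side of Lemma 2. It remains to compare $c_1$ and $c_2$.

**Step 4: Fourier expansion and high frequencies.** Both $t_1$ and $t_2$ have density at most one, and lie in $[-m^2,m^2]$ except with probability $O(m^{-2})$. On this interval, expand $t\mapsto\mathrm{sgn}(\theta(X)+t)$ in the frequencies $\omega_j=\pi j/m^2$.

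The coefficients are bounded by $\nu_j=2/(1+|j|)$. By Parseval's identity, keeping only $|j|\le m^4$ changes $c_1$ and $c_2$ by $O(1/m)$. Over this range, $\nu:=\sum_j\nu_j=O(\log m)$. Hence
$$|c_1-c_2|\le O(1/m)+\sum_j\nu_j\,\mathbb E_X\Big|\mathbb E\big[F(X,W\hat\xi+Z)e^{i\omega_jt_1}\,\big|\,X\big]-\mathbb E\big[F(X,Z'+Z)e^{i\omega_jt_2}\,\big|\,X\big]\Big|.\tag{12}$$

If $|\omega_j|r(u)>3B_0$, integrate over $Z$ first and apply (11) at the non-exceptional points. These frequencies contribute at most $\nu(\pi(W)+4/m)$ in total.

**Step 5: Low frequencies.** For each remaining frequency, $y=\omega_j(u-u_0)$ satisfies $|y|\le B$. Write $Z=\rho Y+Y'/B$, where $Y,Y'\sim\gamma_d$ are independent and $\rho^2=1-B^{-2}$. Then
$$e^{i\langle y,Z\rangle}=\lambda\,\mathbb E\big[e^{i\langle y,Y\rangle/\rho}\,\big|\,Z\big],\qquad\lambda=e^{|y|^2/(2(B^2-1))}\le e.$$

Apply Lemma 4 with index $\iota=(j,X,Y)$, where $j$ has probability $\nu_j/\nu$, and with
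$$\phi_\iota(z)=F(X,z+\rho Y)\,e^{i\omega_j\langle u_0,\,z+\rho Y\rangle}.$$
The resulting quantity $\Delta_{u_0}(W)$ depends on the halfspace only through $u_0$. The difference inside (12) equals
$$\lambda\,\mathbb E_Y\Big[e^{i\langle y,Y\rangle/\rho}\Big(\mathbb E_\xi\big[g_\iota(W\hat\xi)e^{i\omega_j\langle v',\xi\rangle}\big]-\mathbb E\big[g_\iota(Z')e^{i\omega_j|v'|S}\big]\Big)\Big].$$

Choose $u_1$ within $1/m$ of the infimum in Lemma 4 for the direction of $v'$, taking any direction if $v'=0$. The low frequencies then contribute at most $e\nu(\Delta_{u_0}(W)+1/m)$. Finally, Lemmas 4 and 5(b) give
$$\mathbb E\max_{u_0\in\mathcal N}\Delta_{u_0}(W)=\tilde O(m^{-1/2}).$$
All the bounds are uniform over the halfspace, so Lemma 2 follows. ∎

## Appendix C: Proof of Lemma 3

Let $\beta_{t,i}$ be the $i$-th coordinate of $\beta(t)-\beta(t-1)$, and put $g_t=\sum_ia_i\beta_{t,i}$. Given $a$ and the past, $g_t$ is standard normal.

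With probability $1-o(1)$, the process $\langle a,\beta\rangle$ moves by at most $\log p$ within every unit interval. Since $s\log p=\tilde O(p^{-1/2})$, it suffices to treat integer times. Every random bound below holds for all such times simultaneously, with probability $1-o(1)$.

**Step 1: Splitting the measurements.** We maintain an orthonormal list $e_1,e_2,\dots$ in $\mathbb R^p$. Once $M_t$ is chosen, and before it is answered, append unit vectors $e$ that are orthogonal to the list and satisfy $e^\top L(t)e>w$, until none remain. Since $\mathrm{tr}\,L(N)\le w^2$, the list never has more than $w$ elements.

Let $\Pi_t$ project onto the span of the list at time $t$, and let $\bar\Pi_t=I-\Pi_t$. Then
$$M_t=R_t+R_t^\top+O_t,\qquad R_t=M_t\Pi_t,\qquad O_t=\bar\Pi_tM_t\bar\Pi_t-\Pi_tM_t\Pi_t,$$
and all of these matrices are predictable. For unit vectors $x,y$, we claim that
$$\sum_t(x^\top R_ty)^2=\tilde O(1),\qquad\sum_t|M_t\bar\Pi_ty|^2=\tilde O(w).\tag{13}$$

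The first bound follows from (4) and Lemma 1(i), since the path $\Pi_{\lfloor t\rfloor}y$ has orthogonal increments.

For the second, tile $[t,N]$ by $O(\log N)$ dyadic intervals $[i,j]$, and write
$$\bar\Pi_ty=\bar\Pi_Ny+\sum_{[i,j]}(\Pi_j-\Pi_i)y.$$
The vector $v=(\Pi_j-\Pi_i)y$ is used only for $t\le i$, and it lies in the range of $\bar\Pi_i$. Hence $\sum_{t\le i}|M_tv|^2\le w|v|^2$. The same bound holds for $\bar\Pi_Ny$ with $i=N$. Cauchy–Schwarz and orthogonality of the increments prove the claim.

We now draw three consequences:
$$\sum_tO_t^2\preceq\tilde O(w)I,\qquad\sum_tR_tR_t^\top\preceq wI,\qquad\sum_{r\le t}R_r^\top R_r\preceq L(t)+\tilde O(\sqrt{wp})\,I.\tag{14}$$
For the first, use $|O_ty|^2\le|M_t\bar\Pi_ty|^2+|\Pi_NR_ty|^2$ and sum the first bound of (13) over $x=e_1,e_2,\dots$. For the second, use $R_tR_t^\top\preceq M_t\Pi_NM_t$ and (5). For the third, use $R_r=M_r-M_r\bar\Pi_r$, (13) and $L(t)\preceq pI$.

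**Step 2: Norm bounds.** Let $X_i=\sum_{r\le t}\beta_{r,i}R_r$ and $X=\sum_ia_iX_i=\sum_{r\le t}g_rR_r$. Apply Lemma 6(a) to $\sum_rg_rO_r$ and to the block matrix $[X_1\cdots X_n]$. By (14), the two variance parameters of the latter are at most $nw\le p$ and $2p$. We obtain
$$\Big\|\sum_{r\le t}g_rO_r\Big\|=\tilde O(\sqrt w),\qquad\|X\|^2\le\Big\|\sum_iX_iX_i^\top\Big\|=\tilde O(p).\tag{15}$$

**Step 3: A sharp bound on $X^\top X$.** Fix $c$ in the unit ball of $\mathbb R^{\lfloor w\rfloor}$, and let $y=\sum_jc_je_j$, summed over the final list. Although $y$ is not predictable, $R_ry$ is, because it involves only the vectors appended by time $r$.

By (13), Lemma 6(b) applies to the vectors $R_ry$ with $\lambda=\tilde O(1)$. Take $\mu=\sqrt{w/p}$ and $x=(w+1)\log(3p)$, and use a union bound over a $(1/p)$-net of size at most $(3p)^w$. On the net,
$$|Xy|^2\le\sum_{r\le t}|R_ry|^2+\tilde O(\sqrt{wp}).$$
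Both quadratic forms have norm $\tilde O(p)$ and depend on $y$ only through $\Pi_Ny$. The bound therefore extends to all unit $y$. With (14), this gives
$$X^\top X\preceq L(t)+\tilde O(\sqrt{wp})\,I.\tag{16}$$

**Step 4: Averaging over $a$.** Condition on a history for which the bound on $\sum_iX_iX_i^\top$ in (15) holds. The matrices $X_i$ do not depend on $a$. For a fixed integer $l$, let $\Omega=\mathbb E[a^{\otimes l}(a^{\otimes l})^\top]$. If $a'$ is an independent copy of $a$, then
$$\|\Omega\|\le|\Omega|=\big(\mathbb E\langle a,a'\rangle^{2l}\big)^{1/2}\le(2l/n)^{l/2}.$$
Expanding the power of $X$ gives
$$\mathbb E_a|(sX)^l|^2\le s^{2l}\|\Omega\|\sum_{i_1,\dots,i_l}|X_{i_1}\cdots X_{i_l}|^2\le p\,\|\Omega\|\,\Big\|s^2\sum_iX_iX_i^\top\Big\|^l=\tilde O(p^{1-\eta l/2}).$$
Choose $l>2(C_1+2)/\eta$. Markov's inequality and a union bound over $t$ give $\|(sX)^l\|\le\frac12$. Since $\|sX\|=\tilde O(1)$,
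$$\|(I-sX)^{-1}\|\le2\sum_{j<l}\|sX\|^j=\tilde O(1).\tag{17}$$

**Step 5: Conclusion.** We have $Y(t)=X+X^\top+\sum_{r\le t}g_rO_r$. By (15) and (16),
$$I-sY(t)+s^2L(t)\succeq(I-sX)^\top(I-sX)-\tilde O(p^{-\eta})\,I.$$
By (17), the right side is at least $I/A_0$ for some $A_0=\tilde O(1)$ and all large $p$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 5** (Vershynin, 2018, for (a)–(c); Janson, 1997, for (d)).

*(a) For a class of signs with VC dimension $k$, the expected uniform deviation of averages over $N$ i.i.d. examples is $O(\sqrt{k/N})$.*

*(b) If $F_1,\dots,F_l$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\lambda\sqrt{2\log l}$.*

*(c) Let $P$ project onto a uniformly random $n$-dimensional subspace of $\mathbb R^{n'}$, where $n\ge n'/2$. The compression of $(n'/n)P-I$ to a fixed $k$-dimensional subspace has expected norm $O(\sqrt{k/n})$.*

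*(d) A polynomial $q$ of degree three satisfies $\|q\|_{L^r(\gamma_d)}\le(r-1)^{3/2}\|q\|_{L^2(\gamma_d)}$ for $r\ge2$.*

Part (c) is the Johnson–Lindenstrauss tail bound combined with a $\frac14$-net.

**Lemma 6.** *Let each $g_t$ be standard normal conditionally on the past.*

*(a) If $C_t$ are predictable $d_1\times d_2$ matrices, and $\|\sum_tC_tC_t^\top\|$ and $\|\sum_tC_t^\top C_t\|$ are almost surely at most $\sigma^2$, then*
$$\mathbb P\Big[\max_t\Big\|\sum_{r\le t}g_rC_r\Big\|\ge x\Big]\le(d_1+d_2)\,e^{-x^2/(2\sigma^2)}.$$

*(b) If $v_t$ are predictable vectors with $\sum_tv_tv_t^\top\preceq\lambda I$, then for all $\mu,x>0$, with probability at least $1-e^{-x}$,*
$$\Big|\sum_{r\le t}g_rv_r\Big|^2\le(1+\mu\lambda)\Big(\sum_{r\le t}|v_r|^2+\frac{2x}\mu\Big)\quad\text{for all }t.$$

Part (a) is the master tail bound of Tropp (2011), applied to the symmetric dilations with Gaussian increments. Part (b) follows from Abbasi-Yadkori et al. (2011, Thm. 1) with regularizer $I/\mu$, using $\log\det(I+\mu K)\le\mu\,\mathrm{tr}K$.
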